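\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\Sym}{\mathrm{S}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\QM}{\mathcal{M}}
\newcommand{\mon}{\vec{H}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cyc}{\operatorname{cyc}}

\newtheorem{thm}{Theorem}[section]
\numberwithin{equation}{section}

\title[Hypergeometric Cumulants and Quasimodularity]{Hypergeometric Cumulants of the CUE and Quasimodular Forms: A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\section{Introduction}

\subsection{Overview}
Novak \cite{Novak} evaluated the matrix hypergeometric functions of James \cite{James}
on the Circular Unitary Ensemble and proved two things about the logarithm of their
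expected value. Each of its Taylor coefficients has a large $N$ expansion which counts monotone
factorizations of commutators, and the generating function of each order
after the first is a quasimodular form. The first statement is a calculation in the
symmetric group. The second is deduced from the Bloch-Okounkov theorem \cite{BlOk}, which carries its difficulty.

This paper proves both statements, for all values of the parameters, without quoting that theorem.
The main simplification is in the proof of quasimodularity. We write the required averages over Young
diagrams directly as Taylor coefficients of one infinite product, whose
logarithm is made of Eisenstein series and their derivatives. The only fact about
modular forms that we use is a classical statement of Ramanujan on Lambert series.

\subsection{Commutator integral}
The results are easiest to state for the series
\begin{equation}
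\label{eqn:Commutator}
    \log \int_{\U_N \times \U_N} e^{qN \Tr UVU^*V^*}\, \mathrm{d}(U,V)
    = \sum_{d=1}^\infty \frac{q^d}{d!} L_N^d,
\end{equation}
where the integral is against Haar probability measure and $q$ is near zero.
Call the larger of the two points moved by a transposition its \emph{height}.
For $d,g \geq 1$, let $\mon_g^d$ be the number of solutions of
\begin{equation*}
    \pi_1\pi_2\pi_1^{-1}\pi_2^{-1}\tau_1 \cdots \tau_{2g-2} = \iota
\end{equation*}
in the symmetric group $\Sym^d$, with identity $\iota$, such that the $\tau_i$ are transpositions of weakly increasing
height and the factors together generate a transitive subgroup. These are the monotone Hurwitz numbers of a torus.

\begin{thm}
\label{thm:IntroExpansion}
    For $N \geq d$, we have the convergent expansion
    \begin{equation*}
        L_N^d = \sum_{g=1}^\infty N^{2-2g} \mon_g^d .
    \end{equation*}
\end{thm}

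Let $\QM = \C[E_2,E_4,E_6] \subset \C[[q]]$ be the algebra of quasimodular forms, where
\begin{equation*}
    E_{2k}(q) = 1 + \frac{2}{\zeta(1-2k)} \sum_{l=1}^\infty \frac{l^{2k-1}q^l}{1-q^l}.
\end{equation*}
Elements of $\QM$ need not be homogeneous in weight.

\begin{thm}
\label{thm:IntroQuasimodular}
    For $g \geq 2$, the series $\sum_{d \geq 1} \frac{q^d}{d!}\mon_g^d$ belongs to $\QM$.
\end{thm}

These are Theorems 1.3 and 1.4 of \cite{Novak}. Their general forms, which are
Theorem 3.2 and the result of Section 4 in that paper, are
Theorems \ref{thm:Cumulants} and \ref{thm:Quasimodular} below.

\subsection{Averages over Young diagrams}
Quasimodularity for ordinary simple Hurwitz numbers of a torus is due to Dijkgraaf \cite{Dijk} and
Kaneko-Zagier \cite{KanZag}. Bloch and Okounkov \cite{BlOk} extended it to averages of all
shifted symmetric functions of a Young diagram. By work of Kerov and Olshanski \cite{KerOls}, these include the
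symmetric functions of contents. Hahn, van Ittersum and Leid \cite{HIL} applied this to monotone Hurwitz numbers,
and \cite{Novak} follows them.

Young diagrams are the Maya diagrams of charge zero. A sum over Maya diagrams of all charges
factors as an infinite product, and the work in \cite{KanZag,BlOk} lies in recovering the charge zero part from that product.
The shortest proof of the Bloch-Okounkov theorem known to us is due to Zagier \cite{Zagier}. It
finds linear relations among the averages, with coefficients taken from the Taylor expansion of a
theta function. One must then show that these coefficients are quasimodular and that the relations determine every
average by induction on weight. A recent proof by Hong-Minh and Mozgovoy \cite{HonMoz}
goes through Wick's theorem and constant terms of quasi-elliptic functions.

We never isolate the charge zero part. The charge is itself one of the linear
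statistics generated by the infinite product. Hence the content sums of the Young diagram underlying a Maya diagram
of \emph{any} charge are given by fixed polynomials in these statistics. We sum such a polynomial over all Maya diagrams.
The sum over the charge comes out as a common factor, and it cancels when we normalize.
There is no recursion among averages to solve. We also need no regularized sums, no
triple product identity, and no modular or elliptic property of a theta function.

The ingredients of this argument are old. The product and its expansion in Eisenstein series go back to
\cite{KanZag,BlOk}, and the effect of changing the charge appears in \cite[Section 2]{BlOk}.
Signed sums over Maya diagrams are used in \cite{Zagier}.
Borodin \cite[Corollary 2.6]{Borodin} observed that an independent random shift turns a random
Young diagram into independent Bernoulli variables, and our sum is a signed analogue of his.
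The contribution here is to combine them in the formula \eqref{eqn:Direct}.

Section \ref{sec:Asymptotics} keeps the outline of the corresponding argument in \cite{Novak}. It uses a
factorization of Jucys \cite{Jucys} and the hook-content formula in place of the spectral theory of Jucys-Murphy elements, and
one trace in place of the character formula for commutators. From here on, each theorem
is stated at the end of the argument which proves it.

\section{Hypergeometric Observables}
This section defines the moments and cumulants to be studied, in the normalization of \cite{Novak}.

\subsection{Hypergeometric series}
Let $\Y$ be the set of Young diagrams, including the empty one. Let $\Y^d$ be the set of those with $|\lambda|=d$ cells, and
$\Y^d_N \subseteq \Y^d$ the set of those with at most $N$ rows. The cell in row $i$ and column $j$ has content $c(\Box)=j-i$.

Fix integers $m,n \geq 0$ and complex parameters $u=(u_1,\dots,u_m)$ and $v=(v_1,\dots,v_n)$. Put
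\begin{equation*}
    W(x) = \frac{(1+u_1x) \cdots (1+u_mx)}{(1+v_1x) \cdots (1+v_nx)}, \qquad
    W_\lambda(\hbar) = \prod_{\Box \in \lambda} W(\hbar c(\Box)),
\end{equation*}
and let $\rho = \max_j |v_j|$, with $\rho=0$ if $n=0$. The hypergeometric series of two $N \times N$ matrices is
\begin{equation}
\label{eqn:Hypergeometric}
    K_N(q,A,B) = 1+\sum_{d=1}^\infty q^d \sum_{\lambda \in \Y_N^d} s_\lambda(A)s_\lambda(B) W_\lambda(1/N),
\end{equation}
where $s_\lambda$ is the Schur polynomial in the eigenvalues. For $W(x)=1/(1+x)$, this is
the character expansion of $\int_{\U_N} e^{qN\Tr AVBV^*}\mathrm{d}V$; see \cite{James}. That choice of $W$ gives \eqref{eqn:Commutator}.

\subsection{Moments and cumulants}
Let $U$ be Haar distributed in $\U_N$. Schur orthogonality says that $\mathbb{E}|s_\lambda(U)|^2=1$ for
$\lambda \in \Y^d_N$. The coefficient of $q^d/d!$ in $K_N(q,U,U^*)$ therefore has expected value
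\begin{equation}
\label{eqn:Moments}
    K_N^d = d! \sum_{\lambda \in \Y_N^d} W_\lambda(1/N).
\end{equation}
These are the hypergeometric moments. The hypergeometric cumulants $L_N^d$ are defined by
\begin{equation*}
    \sum_{d=1}^\infty \frac{q^d}{d!} L_N^d = \log \Big( 1+\sum_{d=1}^\infty \frac{q^d}{d!} K_N^d \Big),
\end{equation*}
so that $L_N^d$ is a universal polynomial in $K_N^1,\dots,K_N^d$. Since $|c(\Box)| \leq d-1$,
both $K_N^d$ and $L_N^d$ are defined whenever $N > (d-1)\rho$.

In \cite{Novak} it is assumed that $m \leq n$ and $v_j \notin (-\infty,0] \cup (1,\infty)$. In that case $W(c/N)$ is bounded
over the integers $c>-N$. Since
$\sum_{\lambda \in \Y_N^d}|s_\lambda(U)|^2 \leq \binom{N^2+d-1}{d}$ by the Cauchy identity, the series $K_N(q,U,U^*)$
converges uniformly in $U$ for small $q$. Thus $K_N^d$ and $L_N^d$ are the derivatives at $q=0$ of its expected value and of the logarithm
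of its expected value. We work coefficient by coefficient, and so need no assumption on the parameters.

To remove the dependence on $N$, define $K^d(\hbar)$ and $L^d(\hbar)$ by
\begin{equation}
\label{eqn:Stable}
    Z(q,\hbar) = \sum_{\lambda \in \Y} q^{|\lambda|} W_\lambda(\hbar)
    = 1+\sum_{d=1}^\infty \frac{q^d}{d!}K^d(\hbar)
    = \exp \sum_{d=1}^\infty \frac{q^d}{d!}L^d(\hbar).
\end{equation}
They are rational functions of $\hbar$, holomorphic for $(d-1)\rho|\hbar|<1$. The bound on the number of rows in \eqref{eqn:Moments}
is vacuous for $N \geq d$. Hence
\begin{equation}
\label{eqn:Specialization}
    K_N^d = K^d(1/N), \quad L_N^d = L^d(1/N) \qquad \text{if } N \geq d \text{ and } N>(d-1)\rho,
\end{equation}
and both values are given by absolutely convergent Maclaurin series in $\hbar=1/N$. It remains to identify the coefficients of these series.

\section{Asymptotics of Moments and Cumulants}
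\label{sec:Asymptotics}
This section proves Theorem \ref{thm:IntroExpansion} for arbitrary parameters.

\subsection{Monotone factorizations}
A word in transpositions is \emph{strictly} or \emph{weakly monotone} if its heights increase strictly or weakly.
A \emph{configuration} in $\Sym^d$ is a tuple $(\pi_1,\pi_2,w_1,\dots,w_{m+n})$ such that:
\begin{enumerate}
    \item $\pi_1,\pi_2$ are permutations;
    \item $w_1,\dots,w_m$ are strictly monotone words, of lengths $s_1,\dots,s_m \geq 0$;
    \item $w_{m+1},\dots,w_{m+n}$ are weakly monotone words, of lengths $t_1,\dots,t_n \geq 0$;
    \item the product $\pi_1\pi_2\pi_1^{-1}\pi_2^{-1}w_1 \cdots w_{m+n}$ equals $\iota$.
\end{enumerate}
Its \emph{length} is $\sum s_i + \sum t_j$ and its \emph{value} is $\prod u_i^{s_i} \prod (-v_j)^{t_j}$.
A commutator is an even permutation, so the length is $2g-2$ for some $g \geq 1$.

Let $\mon_g^{d\bullet}(u;v)$ be the total value of the configurations of length $2g-2$. Let $\mon_g^d(u;v)$ be the total value of
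those which are \emph{connected}, meaning that $\pi_1$, $\pi_2$ and the transpositions generate a transitive subgroup.
For $W(x)=1/(1+x)$, every configuration has value $1$ and $\mon_g^d(u;v)=\mon_g^d$.

\subsection{Expansion of moments}
In the group algebra $\C\Sym^d$, put $J_k = \sum_{j<k}(j\ k)$ and
\begin{equation*}
    \Omega(x) = (1+xJ_1) \cdots (1+xJ_d).
\end{equation*}
Multiplying out shows that $\Omega(x)$ is the sum of $x^s\tau_1 \cdots \tau_s$ over strictly monotone words.
The $J_k$ commute, because $J_k$ commutes with $\Sym^{k-1}$. So geometric series show that $\Omega(x)^{-1}$ is the sum of
$(-x)^t\tau_1 \cdots \tau_t$ over weakly monotone words.

Each element of $\Sym^k$ is uniquely of the form $\pi$ or $\pi\,(j\ k)$ with $\pi \in \Sym^{k-1}$ and $j<k$, and
the factor $(j\ k)$ lowers the number of cycles by one. This gives Jucys's identity
$\Omega(x) = \sum_{\pi} x^{d-\cyc(\pi)}\pi$, where $\cyc$ counts cycles. In particular $\Omega(x)$ is central.
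Let $\V^\lambda$ be the irreducible representation of $\Sym^d$ indexed by $\lambda \in \Y^d$, and $\chi^\lambda$ its character. The
Frobenius character formula and the hook-content formula \cite[Sections I.3 and I.7]{Macdonald} give
\begin{equation*}
    \sum_{\pi \in \Sym^d} \chi^\lambda(\pi) M^{\cyc(\pi)} = d!\, s_\lambda(1^M)
    = \dim \V^\lambda \prod_{\Box \in \lambda}(M+c(\Box))
\end{equation*}
for all integers $M \geq d$. Thus $\Omega(x)$ acts in $\V^\lambda$ as $\prod_{\Box}(1+xc(\Box))$ for $x=1/M$, and hence identically in $x$.
It follows that the central element
\begin{equation*}
    \Xi = \Omega(\hbar u_1) \cdots \Omega(\hbar u_m)\, \Omega(\hbar v_1)^{-1} \cdots \Omega(\hbar v_n)^{-1}
    \in \C\Sym^d[[\hbar]]
\end{equation*}
acts in $\V^\lambda$ as $W_\lambda(\hbar)$.

Now compute the trace of the operator $a \mapsto \sum_{\pi_1} \pi_1 a \pi_1^{-1}\Xi$ on the group algebra in two ways.
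Its image lies in the center, where it is multiplication by $d!\,\Xi$. The central idempotents are a basis of the center, so the trace is
$d!\sum_{\lambda \in \Y^d} W_\lambda(\hbar) = K^d(\hbar)$. In the basis of permutations, writing $[\pi]$ for the coefficient of $\pi$, the trace is
\begin{equation*}
    \sum_{\pi_1,\pi_2} [\pi_2]\, \pi_1\pi_2\pi_1^{-1}\Xi
    = [\iota] \sum_{\pi_1,\pi_2} \pi_1\pi_2\pi_1^{-1}\pi_2^{-1}\Xi .
\end{equation*}
Expanding $\Xi$ into words, we find
\begin{equation}
\label{eqn:MomentSeries}
    K^d(\hbar) = \sum_{g=1}^\infty \hbar^{2g-2}\mon_g^{d\bullet}(u;v).
\end{equation}
Together with \eqref{eqn:Specialization}, this proves the following.

\begin{thm}
\label{thm:Moments}
    For all $u,v$ and $d \geq 1$, and all $N \geq d$ with $N>(d-1)\rho$, we have the absolutely convergent expansion
    \begin{equation*}
        K_N^d = \sum_{g=1}^\infty N^{2-2g}\mon_g^{d\bullet}(u;v).
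    \end{equation*}
\end{thm}

\subsection{Expansion of cumulants}
We pass to connected configurations as in \cite{GGN}. The group generated by a configuration splits $\{1,\dots,d\}$ into orbits, and
each transposition lies in one orbit. Restricting $\pi_1,\pi_2$ to an orbit, and keeping in each word only the transpositions
of that orbit, gives a connected configuration on it.

Conversely, take a set partition of $\{1,\dots,d\}$ and a connected configuration on each block. Transpositions from different blocks
have different heights, so for each $i$ there is exactly one way to interleave the words $w_i$ into a monotone word. Permutations of different blocks commute,
so the result is a configuration. The two constructions are inverse to each other. Lengths add, values multiply, and
the increasing bijection identifies configurations on a block of size $e$ with configurations in $\Sym^e$.
The Exponential Formula \cite[Corollary 5.1.6]{Stanley} now turns \eqref{eqn:MomentSeries} into
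\begin{equation}
\label{eqn:CumulantSeries}
    L^d(\hbar) = \sum_{g=1}^\infty \hbar^{2g-2}\mon_g^{d}(u;v),
\end{equation}
and \eqref{eqn:Specialization} gives the result.

\begin{thm}
\label{thm:Cumulants}
    For all $u,v$ and $d \geq 1$, and all $N \geq d$ with $N>(d-1)\rho$, we have the absolutely convergent expansion
    \begin{equation*}
        L_N^d = \sum_{g=1}^\infty N^{2-2g}\mon_g^{d}(u;v).
    \end{equation*}
    In particular, for fixed $u,v,d$ this is the asymptotic expansion of $L_N^d$ as $N \to \infty$.
\end{thm}

\section{Quasimodularity}
This section proves Theorem \ref{thm:IntroQuasimodular} for arbitrary parameters. All series are formal. We write
$\phi(q) = \prod_{k \geq 1}(1-q^k)$, so that $\sum_{\lambda \in \Y} q^{|\lambda|} = 1/\phi(q)$.

We use the following fact from Ramanujan \cite{Ramanujan}: for integers $a,b \geq 0$,
\begin{equation}
\label{eqn:Ramanujan}
    \sum_{k,l \geq 1} k^a l^b q^{kl} \in \QM \qquad \text{if $a+b$ is odd.}
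\end{equation}
Indeed, for $a>b$ the series is a multiple of $(q\frac{d}{dq})^b(E_{a-b+1}-1)$, and $\QM$ contains every $E_{2k}$ and is closed under $q\frac{d}{dq}$.

\subsection{Maya diagrams}
A \emph{Maya diagram} is a set $S \subset \Z$ for which the sets
\begin{equation*}
    S^+ = \{k \geq 0 \colon k \in S\}, \qquad S^- = \{k<0 \colon k \notin S\}
\end{equation*}
are finite. For $j \geq 0$, define
\begin{equation*}
    P_j(S) = \sum_{k \in S^+} k^j - \sum_{k \in S^-} k^j, \qquad
    p_j(\lambda) = \sum_{\Box \in \lambda} c(\Box)^j,
\end{equation*}
with $0^0=1$. Inserting a new integer $k$ into $S$ adds $k^j$ to $P_j(S)$, whatever the sign of $k$.

List the elements of $S$ as $k_1>k_2>\cdots$. The sequence $k_i+i$ decreases weakly and is eventually equal to a constant $\nu$, the \emph{charge}. Hence
\begin{equation*}
    S = \{\nu+\lambda_i-i \colon i \geq 1\}
\end{equation*}
is a bijection between Maya diagrams and pairs $(\nu,\lambda) \in \Z \times \Y$.
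If $\lambda$ is empty then $S=\{k<\nu\}$, so $P_j(S)=b_j(\nu)$, where $b_j$ is the polynomial with $b_j(0)=0$ and $b_j(x+1)-b_j(x)=x^j$.
Adding a cell of content $c$ to $\lambda$ moves one element of $S$ from $\nu+c-1$ to $\nu+c$. Therefore
\begin{equation}
\label{eqn:Triangular}
    P_j(S) = b_j(\nu) + \sum_{\Box \in \lambda} \Big( (\nu+c(\Box))^j - (\nu+c(\Box)-1)^j \Big).
\end{equation}
The first two cases are
\begin{equation}
\label{eqn:ChargeEnergy}
    P_0 = \nu, \qquad P_1 = \binom{\nu}{2} + |\lambda|.
\end{equation}
In general, \eqref{eqn:Triangular} says that $P_{j+1}-(j+1)p_j$ is a polynomial in $\nu=P_0$ and $p_0,\dots,p_{j-1}$.
Solving for $p_0,p_1,\dots$ in turn, we see that \emph{each $p_j(\lambda)$, regarded as a function of $S$, is a polynomial in $P_0,\dots,P_{j+1}$.}

\subsection{Signed sum}
For a function $R$ on Maya diagrams, put
\begin{equation*}
    I(R) = \sum_S (-1)^{P_0(S)} q^{P_1(S)} R(S).
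\end{equation*}
This is a power series in $q$, because $P_1(S)$ is the sum of $|k|$ over $S^+ \cup S^-$ and so takes each value finitely often.

Let $V(x)=z_0+z_1x+\dots+z_Mx^M$, where the $z_j$ are formal variables and $M$ is arbitrary. A Maya diagram is specified by
choosing, independently for each integer $k$, whether or not $k$ lies in $S^+ \cup S^-$. Thus
\begin{equation}
\label{eqn:Product}
\begin{split}
    I\big(e^{z_0P_0+\dots+z_MP_M}\big)
    &= (1-e^{z_0}) \prod_{k=1}^\infty \big(1-q^ke^{V(k)}\big)\big(1-q^ke^{-V(-k)}\big) \\
    &= \phi(q)^2\,(1-e^{z_0})\, e^{\Lambda},
\end{split}
\end{equation}
where expanding the logarithm of each factor gives
\begin{equation*}
    \Lambda = -\sum_{r=1}^\infty \frac{1}{r!} \sum_{k,l \geq 1} l^{r-1}\Big( V(k)^r + (-1)^rV(-k)^r \Big) q^{kl}.
\end{equation*}
The terms with $r=0$ have been taken out as $\phi(q)^2$. If $a=j_1+\dots+j_r$, the coefficient of $z_{j_1} \cdots z_{j_r}$ in $\Lambda$ is a rational multiple of
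\begin{equation*}
    \big(1+(-1)^{a+r}\big) \sum_{k,l \geq 1} k^a l^{r-1} q^{kl}.
\end{equation*}
This vanishes unless $a+(r-1)$ is odd, and then it lies in $\QM$ by \eqref{eqn:Ramanujan}. So $\Lambda$ is a power series in the $z_j$ over $\QM$
with no constant term, and $e^\Lambda$ also has coefficients in $\QM$. Comparing coefficients in \eqref{eqn:Product}, we obtain
\begin{equation}
\label{eqn:SignedSum}
    I(P_0) = -\phi(q)^2, \qquad I(R) \in \phi(q)^2\QM \quad \text{for every polynomial $R$ in the $P_j$}.
\end{equation}

\subsection{Cancelling the charge}
Let $f$ be a polynomial in $p_0,p_1,\dots$, regarded as a function of $S$ through $\lambda$. By \eqref{eqn:ChargeEnergy}, the sum $I(P_0f)$ factors:
\begin{equation*}
    I(P_0f) = \Big( \sum_{\nu \in \Z} (-1)^\nu \nu\, q^{\binom{\nu}{2}} \Big) \Big( \sum_{\lambda \in \Y} q^{|\lambda|}f(\lambda) \Big).
\end{equation*}
(The factor $P_0$ is inserted because the sum over $\nu$ would vanish without it.) Divide by the same identity for $f=1$, which is an
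invertible series by \eqref{eqn:SignedSum}. The sum over $\nu$ cancels, leaving
\begin{equation}
\label{eqn:Direct}
    \langle f \rangle_q := \frac{\sum_{\lambda \in \Y} q^{|\lambda|}f(\lambda)}{\sum_{\lambda \in \Y} q^{|\lambda|}}
    = \frac{I(P_0f)}{I(P_0)} = -\frac{I(P_0f)}{\phi(q)^2}.
\end{equation}
Since $P_0f$ is a polynomial in the $P_j$, the right side lies in $\QM$ by \eqref{eqn:SignedSum}. We have proved the form of the Bloch-Okounkov theorem
that is quoted in \cite{Novak}.

\begin{thm}
\label{thm:Averages}
    If $f$ is a polynomial in the content sums $p_0,p_1,\dots$, then $\langle f \rangle_q \in \QM$.
\end{thm}

As an illustration, take $f=p_0=P_1-\binom{P_0}{2}$ and put $\sigma=\sum_{k,l \geq 1} kq^{kl}$. Here $\Lambda=-\sigma(2z_1+z_0^2)+\cdots$, so the
functional $-\phi^{-2}I$ sends $P_0P_1$, $P_0^2$, $P_0^3$ to $-2\sigma$, $1$, $1-6\sigma$. Formula \eqref{eqn:Direct} gives
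$\langle p_0 \rangle_q = -2\sigma+3\sigma=\sigma$, in agreement with logarithmic differentiation of $1/\phi$.

\subsection{Genus generating functions}
Put $\vec{F}_g(q)=\sum_{d \geq 1} \frac{q^d}{d!}\mon_g^d(u;v)$, and write $\log W(x)=\sum_{j \geq 1}\gamma_jx^j$. Then
\begin{equation*}
    W_\lambda(\hbar) = \exp \sum_{j=1}^\infty \gamma_j\hbar^jp_j(\lambda) = 1+\sum_{r=1}^\infty \hbar^rf_r(\lambda),
\end{equation*}
where each $f_r$ is a polynomial in the $p_j$. By \eqref{eqn:Stable} and \eqref{eqn:CumulantSeries},
\begin{equation*}
    \log\phi(q) + \sum_{g=1}^\infty \hbar^{2g-2}\vec{F}_g(q) = \log\big(\phi(q)Z(q,\hbar)\big)
    = \log\Big(1+\sum_{r=1}^\infty \hbar^r\langle f_r \rangle_q\Big).
\end{equation*}
By Theorem \ref{thm:Averages}, the right side lies in $\hbar\QM[[\hbar]]$. Comparing powers of $\hbar$ completes the proof.

\begin{thm}
\label{thm:Quasimodular}
    For all $m,n \geq 0$, $u \in \C^m$ and $v \in \C^n$, we have $\vec{F}_1(q)=-\log\phi(q)$, and
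    $\vec{F}_g(q)$ is a polynomial in $E_2,E_4,E_6$ for every $g \geq 2$.
\end{thm}

\subsection{Weights}
No weight is asserted in \cite{Novak}, but the argument above also gives the expected bound (compare \cite[Section 2.4.4]{HIL}).
Give $E_{2k}$ weight $2k$, and give $z_j$ and $P_j$ weight $j+1$. The series \eqref{eqn:Ramanujan} has weight at most $a+b+1$, since $q\frac{d}{dq}$ raises weight by two.
So the coefficient of a monomial of weight $w$ has weight at most $w$ in $e^\Lambda$, and at most $w-1$ in $(1-e^{z_0})e^\Lambda$.
By \eqref{eqn:Direct}, the weight of $\langle f \rangle_q$ is at most that of $f$ as a polynomial in the $P_j$.
By \eqref{eqn:Triangular}, $p_j$ has weight at most $j+2$, which is at most $3j$ for $j \geq 1$. Hence $f_r$ has weight at most $3r$, and
for $g \geq 2$ the form $\vec{F}_g$ has mixed weight at most $6g-6$.

\end{document}
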